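# Best-of and Worst-of Evaluation Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator wants a single scoring rule that leads each of several agents to invest effort only in desirable actions. For linear rules, and also for arbitrary monotone rules, deciding whether this is possible is known to take polynomial time with a constant number of features and to be NP-complete in general. We study two classes in between: *convex* mechanisms, such as the best of several weighted averages, and *concave* mechanisms, such as the worst. Convex mechanisms can be found in polynomial time for any number of features. For concave mechanisms, the problem is in P with two features, NP-complete with three, and complete for the existential theory of the reals with four or more.

## 1 Introduction

Many course syllabi list two ways of weighting homework against exams, and promise each student whichever gives the higher grade. Others, intent on competence in every component, use the lower one. These are perhaps the most familiar grading schemes beyond a weighted average.

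There is a good reason to go beyond weighted averages. In the model of Kleinberg and Raghavan (2019), an *agent* divides effort among *actions*, the actions produce observable *features*, and a *mechanism* turns the features into a score. Linear mechanisms suffice for one agent. Alon, Dobson, Procaccia, Talgam-Cohen, and Tucker-Foltz (2020) showed that they do not suffice when several agents face the same mechanism, and gave a construction that succeeds whenever any monotone mechanism does.

That construction is a discontinuous maximum of minima. Each of its two operations is attractive by itself. A maximum of linear schemes is a menu from which the agent may choose. A minimum of linear schemes is concave, so an agent can find a best response by local improvement. We therefore ask:

> *When can all agents be incentivized using only maxima, or only minima, and how hard is it to tell?*

### 1.1 Our Results

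We consider the problem of incentivizing all agents to choose admissible actions. Both classes contain the linear mechanisms and are contained in the monotone ones. Since those two have the same complexity classification, one might expect the classes between them to share it. Neither does, as Table 1 shows.

| Type of mechanism | $n\le 2$ | $n=3$ | constant $n\ge4$ | unbounded $n$ |
|---|---|---|---|---|
| linear (Alon et al.) | P | P | P | NP-c |
| **convex** | **P** | **P** | **P** | **P** |
| **concave** | **P** | **NP-c** | **∃ℝ-c** | **∃ℝ-c** |
| monotone (Alon et al.) | P | P | P | NP-c |

*Table 1: Complexity of incentivizing all agents with $n$ features. The suffix "-c" means complete.*

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP and is widely believed to be larger.

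Convex mechanisms are treated in Section 3. In particular, whenever a linear mechanism exists, we can efficiently find a menu that works, even though finding the linear mechanism is NP-hard.

Concave mechanisms are treated in Section 4. Both hardness results hold with seven actions. We also show that, with four features, a worst-of mechanism may exist and yet require exponentially many bits.

### 1.2 Related Work

The closest work is that of Alon et al. (2020), and our algorithm for convex mechanisms follows the layer-by-layer pattern of their algorithm for monotone ones. Haghtalab et al. (2020) optimize welfare in a related evaluation model. Menus also appear in contract design (see, e.g., Guruganesh et al. 2023), where the objective is profit.

The second line of related work is revealed preference, in which an agent corresponds to a budget set and a mechanism to a utility function. Afriat (1967) showed that concavity imposes no extra restriction on choices from linear budget sets. Forges and Minelli (2009) treat general budget sets, and Cherchye, Demuynck, and De Rock (2014) characterize quasi-concave rationalizability on them by supporting hyperplanes. Our Theorem 4.1 adapts these ideas. In those papers every choice is observed, whereas our evaluator must select the agents' choices from admissible sets.

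Hu et al. (2025) give an efficient rationalizability test when only a set containing each choice is observed. In their language, we determine the complexity of *concave* rationalization of such data on polyhedral budget sets, for every number of goods. To our knowledge this has not been studied.

## 2 The Model

We use the model of Alon et al. There are $m$ actions, $n$ features, a set $S$ of $\ell$ agents, and a nonempty set $A\subseteq[m]$ of admissible actions. A unit of effort in action $j$ gives agent $s$ the feature vector $\alpha^s_j\in\mathbb Q^n_{\ge0}$, which we call a *row* of $s$. The row is *admissible* if $j\in A$. For every agent, each feature is positive in some row.

An agent chooses an effort profile $x\ge0$ with $\sum_jx_j\le1$ and obtains the feature vector $\sum_jx_j\alpha^s_j$. Let
$$Q_s=\operatorname{conv}\{\alpha^s_j:j\in[m]\},\qquad P_s=\operatorname{conv}\{\alpha^s_j:j\in A\}.$$

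A *mechanism* is a function $M:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$. All our mechanisms are *monotone*: $F'\ge F$ implies $M(F')\ge M(F)$, and $F'>F$ implies $M(F')>M(F)$. Vector inequalities, including strict ones, hold in every coordinate. Agents maximize their scores and break ties in favor of admissible profiles. Thus $M$ *incentivizes* $s$ if its maximum over $Q_s$ is attained in $P_s$.

A *scheme* is a function $F\mapsto c+\beta\cdot F$ with $\beta\ge0$ and $\beta\ne0$. A *best-of* mechanism is a maximum of finitely many schemes, and a *worst-of* mechanism is a minimum. They are convex and concave, respectively. We ignore nonnegativity when constructing them, since it can be restored by adding a constant.

### 2.1 Examples

The two classes are incomparable in power. In both examples there are two students, studying is admissible, and cheating is not.

**Example 2.1** (from Alon et al.). Both students obtain $(4,4)$ by studying. Cheating gives $(0,9)$ to one and $(9,0)$ to the other. The mechanism $\min(F_1,F_2)$ incentivizes both. A convex mechanism doing so would satisfy $M(4.5,4.5)\le M(4,4)$, contradicting monotonicity.

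**Example 2.2.** The first student obtains $(4,0)$ by studying and $(2,3)$ by cheating. The second obtains $(0,4)$ and $(3,2)$. Now $\max(F_1,F_2)$ incentivizes both. Let $M$ be concave, and assume by symmetry that $M(4,0)\le M(0,4)$. Then $M(2,2)\ge M(4,0)$. The first student does strictly better by putting three quarters of their effort into cheating, which yields $(2.5,2.25)$.

## 3 Convex Mechanisms

Let $L\subseteq T\subseteq S$. An agent $s\in L$ *passes* for $(L,T)$ if it has an admissible row $a^s$ and a nonzero vector $\beta^s\ge0$ such that
$$\beta^s\cdot a^s\ge\beta^s\cdot b\quad\text{for every row $b$ of every agent in $T$,}$$
with strict inequality for the rows of agents in $T\setminus L$. A nonempty $L$ is a *leading set* of $T$ if all its members pass.

**Theorem 3.1.** *Some convex mechanism incentivizes all agents if and only if every nonempty $T\subseteq S$ has a leading set. In polynomial time, one can either find such a mechanism, as the best of at most $\ell$ schemes, or determine that none exists.*

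*Proof.* For the forward direction, let $M$ be such a mechanism. Let $v$ be the highest score attained by an agent in $T$, and let $L$ consist of the agents in $T$ who attain it. By convexity, each $s\in L$ has an admissible row $a^s$ with $M(a^s)=v$.

Suppose that no $\beta^s$ makes $s$ pass with this row. By Motzkin's transposition theorem, some convex combination $G$ of rows of agents in $T$ satisfies $G\ge a^s$, and either $G>a^s$ or a row of an agent in $T\setminus L$ has positive weight. In the first case monotonicity gives $M(G)>v$ while convexity gives $M(G)\le v$. In the second they give $M(G)\ge v$ and $M(G)<v$. Both are impossible, so $L$ is a leading set.

For the backward direction, partition $S$ into layers $L_1,\dots,L_k$, where $L_i$ is a leading set of $L_i\cup\dots\cup L_k$. Give each $s\in L_i$ the scheme
$$F\mapsto \pi_i+\lambda_i\,\beta^s\cdot(F-a^s).$$
We choose the constants for $i=k,k-1,\dots,1$. Let $\pi_i$ be the least nonnegative integer that bounds all schemes of later layers from above on the rows of agents in $L_i$. Let $\lambda_i$ be the least positive integer that makes the schemes of $L_i$ nonpositive on all rows of agents in later layers. It exists because of the strict inequalities.

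For $s\in L_i$, every scheme is now at most $\pi_i$ on $Q_s$, and the scheme of $s$ equals $\pi_i$ at $a^s$. Hence the maximum of the schemes incentivizes everyone.

To find a leading set of $T$, start with $L=T$ and repeatedly delete an agent who does not pass. Each test consists of $|A|$ linear programs: the constraints are homogeneous, so each "$>0$" can be replaced by "$\ge1$". An agent who passes for $(L',T)$ also passes for $(L,T)$ whenever $L'\subseteq L$. Hence no member of a leading set is ever deleted, and we end with a leading set unless none exists.

The vectors $\beta^s$ have polynomial size, and each layer adds polynomially many bits to the constants. So the whole construction takes polynomial time. □

## 4 Concave Mechanisms

We first characterize the instances that admit a concave mechanism. We then prove a rounding lemma, which yields the upper bounds for two and three features, and finish with the hardness results.

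### 4.1 Linearized Imitation Graphs

An *option* for agent $s$ is a pair $(F^s,\beta^s)$ such that $F^s\in P_s$, $\beta^s\neq0$, and $F^s$ maximizes $\beta^s\cdot F$ over $Q_s$. Given an option for each agent, define the *gap*
$$g(s,t)=\beta^s\cdot(F^t-F^s).$$
The *linearized imitation graph* has an edge from $s$ to $t$ if $g(s,t)\le0$, and the edge is *strict* if $g(s,t)<0$. This is the analogue of the imitation graph of Alon et al. in which each agent can reach a whole halfspace.

The options form a *certificate* if no cycle contains a strict edge. By sorting the strongly connected components, this is equivalent to the existence of a *ranking* $v:S\to\mathbb R$ with
$$v_t\ge v_s\ \Rightarrow\ g(s,t)\ge0,\qquad v_t>v_s\ \Rightarrow\ g(s,t)>0.\tag{1}$$
An option or certificate is *nonnegative* if its vectors $\beta^s$ are.

**Theorem 4.1.** *Some concave mechanism incentivizes all agents if and only if there is a nonnegative certificate. In that case, the worst of $\ell$ schemes suffices.*

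*Proof.* For the forward direction, let $F^s\in P_s$ be any best response to $M$, and let $v_s=M(F^s)$. The convex set $U=\{F\ge0:M(F)\ge v_s\}$ is disjoint from the open convex set
$$D=\{F\in\mathbb R^n:F<G\text{ for some }G\in Q_s\}.$$
So there are $\beta^s\ne0$ and $c$ with $\beta^s\cdot F<c$ on $D$ and $\beta^s\cdot F\ge c$ on $U$. Since $D$ is downward closed and contains $0$, we have $\beta^s\ge0$ and $c>0$. Since $Q_s$ lies in the closure of $D$ and $F^s\in U$, the pair $(F^s,\beta^s)$ is an option and $\beta^s\cdot F^s=c$.

If $v_t\ge v_s$, then $F^t\in U$, so $g(s,t)\ge0$. If $v_t>v_s$, concavity gives $\lambda F^t\in U$ for some $\lambda\in(0,1)$, so $\beta^s\cdot F^t\ge c/\lambda>c$. This proves (1).

For the backward direction we use Afriat's construction, processing the rank classes from the top down. Give all agents $s$ of the current class a common value $\pi_s$, no larger than $\pi_t+\lambda_tg(t,s)$ for any earlier $t$ and current $s$. Then choose $\lambda_s>0$ so large that $\pi_s+\lambda_sg(s,t)\ge\pi_t$ for all earlier $t$. Within a class, this inequality follows from (1). It therefore holds for all pairs, and
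$$M(F)=\min_{s\in S}\big(\pi_s+\lambda_s\beta^s\cdot(F-F^s)\big)$$
equals $\pi_s$ at $F^s$ and is at most $\pi_s$ on $Q_s$. For a rational certificate, this construction takes polynomial time. □

### 4.2 Algorithmic Results

In this subsection we normalize $\sum_i\beta_i=1$ and describe an option $(F,\beta)$ by its

- *position* $y=(F_i-F_n)_{i<n}$,
- *height* $h=F_n$, and
- *slope* $\mu=-(\beta_i)_{i<n}$.

Then $\beta\cdot F=h-\mu\cdot y$, so
$$g(s,t)=h_t-h_s-\mu_s\cdot(y_t-y_s).\tag{2}$$
Positions and slopes each have $n-1$ degrees of freedom. The next lemma removes one from each.

**Lemma 4.2.** *Fix $n\ge2$. In polynomial time one can compute two families $\mathcal Y,\mathcal M$ of rational hyperplanes in $\mathbb R^{n-1}$ with the following property. If a nonnegative certificate exists, then one exists in which every position lies on a member of $\mathcal Y$ and every slope lies on a member of $\mathcal M$.*

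*Proof.* We begin with a statement that does not involve $P_s$ or $Q_s$.

**Claim.** *Let $(y_s,h_s,\mu_s)_{s\in S}$ be triples whose gaps (2) admit a ranking, and let $\mathcal H$ be a finite nonempty family of hyperplanes. Call a slope* good *if it lies on a member of $\mathcal H$, and* bad *otherwise. Then all bad slopes can be moved to the boundaries of their open cells in the arrangement $\mathcal H$ so that the gaps still admit a ranking.*

Call an agent good or bad according to its slope. Consider all ways of moving some of the bad slopes to the boundaries of their cells, together with a ranking of the result. Choose one with the fewest bad agents, and suppose that some remain. Let $v^*$ be the highest rank of a bad agent. Subject to the first requirement, minimize
$$\Phi=|\{t\text{ good}:v_t\ge v^*\}|+|\{t\text{ good}:v_t>v^*\}|.$$

Let $Z$ be the set of bad agents of rank $v^*$. For $s\in Z$, let $W_s$ be the set of slopes that could replace $\mu_s$ without violating (1). This set is convex and contains $\mu_s$. It contains no good slope, since otherwise it would meet the boundary of the cell of $\mu_s$, and we could make $s$ good.

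If $s$ adopts the slope of $t$, its gap to an agent $r$ becomes $g(t,r)-g(t,s)$. There are three cases.

1. *Some good agent has rank $v^*$.* For every such $t$ and every $s\in Z$ we have $g(t,s)\ge0$, and equality would give $\mu_t\in W_s$. So all these gaps are positive. Raising the common rank of $Z$ slightly preserves (1) and decreases $\Phi$.

2. *No good agent has rank $v^*$, but some agent has a higher rank.* Let $t$ be any agent of the next higher rank; it is good. Choose $s\in Z$ minimizing $g(t,s)$. If this minimum were negative, then $g(t,r)-g(t,s)$ would be nonnegative for $r\in Z$ and positive for $v_r>v^*$, giving $\mu_t\in W_s$. So $g(t,s)\ge0$ for all such $t$ and all $s\in Z$. Raising $Z$ to the next rank preserves (1) and decreases $\Phi$.

3. *$Z$ is the entire top rank.* Take any good slope $\mu$, and choose $s\in Z$ minimizing $h_s-\mu\cdot y_s$. Then $\mu\in W_s$.

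Each case gives a contradiction, which proves the claim.

**Rounding the slopes.** Let $\mathcal M$ consist of those equations $\beta_i=0$ and $\beta\cdot(\alpha^s_j-\alpha^s_{j'})=0$ that define hyperplanes in $\mu$. Apply the claim to a nonnegative certificate, with $\mathcal H=\mathcal M$. When a slope moves from an open cell to its boundary, $\beta^s$ stays nonnegative and every maximizing row stays maximizing. So we still have a nonnegative certificate.

**Rounding the positions.** Let $\mathcal Y$ consist of all hyperplanes spanned by points among the positions of admissible rows, the origin, and the unit vectors. Put $c_s=h_s-\mu_s\cdot y_s$, and consider the dual triples
$$(y'_s,h'_s,\mu'_s)=(\mu_s,-c_s,y_s).$$
Their gaps satisfy $g'(t,s)=g(s,t)$, so they admit the reversed ranking. Applying the claim to them with $\mathcal H=\mathcal Y$ moves each position that is not yet on $\mathcal Y$ to the boundary of its cell. All $\mu_s$ and $c_s$ stay fixed, and a ranking still exists.

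It remains to check that the moved pairs are options. Let $P'$ be the convex hull of the admissible rows of $s$ that maximize $\beta^s$, so that the old $F^s$ lies in $P'$. If $y_s$ lay in an open cell, the positions of the points of $P'$ form a full-dimensional polytope whose facets lie on members of $\mathcal Y$. This polytope contains the closure of the cell, so the new $F^s$ also lies in $P'$. □

With two features, the hyperplanes are points. Each agent is left with polynomially many options, and it remains to choose among them.

**Theorem 4.3.** *For $n\le2$, there is a polynomial-time algorithm that finds a concave mechanism incentivizing all agents, or determines that none exists.*

*Proof.* For $n=1$ all mechanisms induce the same behavior, so let $n=2$. A position and a slope determine at most one option of an agent. We list all nonnegative options with position in $\mathcal Y$ and slope in $\mathcal M$, and reject if some agent has none.

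We use the two-commodity theorem of Rose (1958), in the form that allows ties (Banerjee and Murphy 2006). It states that, for finitely many pairs $(F^s,\beta^s)\in\mathbb R^2_{\ge0}\times\mathbb R^2_{>0}$, if the graph defined by the gaps has a cycle containing a strict edge, then it has such a cycle of length two. The theorem extends to nonzero $\beta^s\ge0$. Indeed, with $C=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, replacing $\beta$ by $C\beta$ and $F$ by $C^{-1}F$ plus a large constant vector preserves all gaps.

It therefore suffices to choose options of which no two *conflict*, that is, form such a cycle of length two.

Options at the same position never conflict. For options $o=(y,h,\mu)$ and $o'=(y',h',\mu')$ with $y<y'$, let $\sigma(o,o')=(h'-h)/(y'-y)$. By (2), both gaps are nonpositive exactly when
$$\mu'\le\sigma(o,o')\le\mu.\tag{3}$$
The options conflict exactly when, in addition, $\mu'<\mu$.

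Two options of the same agent always have nonpositive gaps. So they satisfy (3) if their positions differ, and have equal heights otherwise. Order each agent's options by increasing position, breaking ties by decreasing slope.

Suppose that an option $o$ of $s$ conflicts with an option $o'$ of $t$, where $y<y'$. We claim that every earlier option $\tilde o$ of $s$ also conflicts with $o'$. If $\tilde y=y$, this follows from $\tilde\mu\ge\mu$. Otherwise $\mu\le\sigma(\tilde o,o)\le\tilde\mu$, and $\sigma(\tilde o,o')$ is a weighted average of $\sigma(\tilde o,o)$ and $\sigma(o,o')$. So it lies in $[\mu',\tilde\mu]$, and $\mu'<\tilde\mu$. Symmetrically, a conflict persists when $o'$ is replaced by a later option of $t$.

Avoiding all conflicts is therefore equivalent to satisfying, for each such pair $(o,o')$, the clause
$$\text{“$s$ chooses an option after $o$, or $t$ chooses an option before $o'$.”}$$
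Clauses of this form reduce to 2SAT (cf. Beckert, Hähnle, and Manyà 2000). Use a Boolean variable for each statement "the choice of $s$ is at least $o$", with implications between consecutive options and the first statement set to true. Theorem 4.1 turns a solution into a mechanism. □

With three features, each position and slope retains one real parameter, so each gap depends on two parameters. We need the following lemma, which is proved in Appendix A. Stade (2025) proved a closely related result for non-strict constraints.

**Lemma 4.4.** *Consider systems over variables in $[0,1]$ in which each constraint says that some $auu'+bu+cu'+d$ is positive, or is nonnegative. Here $u,u'$ are distinct variables and $a,b,c,d$ are integers. Feasibility of such systems is in NP.*

**Theorem 4.5.** *Deciding whether a concave mechanism incentivizes all agents is in $\exists\mathbb R$. For $n=3$ it is in NP.*

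*Proof.* The existence of nonnegative options and ranks satisfying (1) is an existential sentence of polynomial size. This gives the first statement.

For $n=3$, guess a ranking with values in $[\ell]$. For each agent $s$, also guess a line of $\mathcal M$, a line of $\mathcal Y$, and a nonempty set $J_s$ of admissible rows.

The normalized vectors $\beta^s\ge0$ with slope on the first line, for which all rows in $J_s$ are maximizers over $Q_s$, form a rational segment. If it is nonempty, then $\operatorname{conv}J_s$ lies in a plane on which the position determines the point. So the points $F^s\in\operatorname{conv}J_s$ with position on the second line also form a rational segment. A segment may be a single point, and we reject if one is empty.

Parametrize the two segments by $\theta_s,\xi_s\in[0,1]$. Every choice of parameters gives an option. For any $a\in J_s$ we have $g(s,t)=\beta^s\cdot(F^t-a)$, which depends only on $\theta_s$ and $\xi_t$ and is affine in each. Thus (1) is a system as in Lemma 4.4. By Theorem 4.1 and Lemma 4.2, some guess gives a feasible system exactly when the mechanism exists. □

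### 4.3 Hardness Results

Our reductions are easier to describe if rows may have negative entries. Options and certificates still make sense for such instances, and the next lemma converts them into valid ones. We pad the lists of admissible and inadmissible rows by repetition, so that all agents have the same actions.

**Lemma 4.6.** *Given rational rows in $\mathbb R^n$, $n\ge3$, and a positive integer $B$, one can compute in polynomial time an affine bijection that makes all rows positive. It induces a bijection on certificates. The image of a certificate is nonnegative whenever*
$$\beta^s_2+\beta^s_n\ge1\quad\text{and}\quad\|\beta^s\|_\infty\le B\qquad\text{for all }s.\tag{4}$$

*Proof.* Let $e_i$ be the unit vectors. Put $b_i=e_i$ for $i\notin\{2,n\}$, $b_2=e_2-e_n$, and $b_n=-\sum_{i<n}b_i$. Let $a_i=e_n+2nBb_i$. Then $\beta=\sum_i\gamma_ia_i$ exactly when
$$\sum_i\gamma_i=\beta_2+\beta_n,\qquad \gamma_i-\gamma_n=\frac{\beta_i}{2nB}\quad(i<n).$$
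In particular, the $a_i$ form a basis. Map $F$ to $(a_i\cdot F+K)_{i\in[n]}$ for a large constant $K$, and map $\beta$ to $\gamma$. This preserves options and gaps. Under (4), the $\gamma_i$ average at least $1/n$ and differ by at most $1/n$, so they are nonnegative. □

It is therefore enough for a reduction to produce a certificate satisfying (4) on yes-instances, and no certificate at all on no-instances. In both reductions, all admissible rows of an agent have the same last coordinate, which we call the agent's *level*.

**Theorem 4.7.** *With three features, deciding whether a concave mechanism incentivizes all agents is NP-complete, even with seven actions.*

*Proof.* We reduce from 3SAT with $N$ variables and three distinct literals per clause. Number the two literals of variable $i$ as $2i-1$ and $2i$. Represent literal $k$ by $z_k=(k,k^2)$, and let $\bar z_i=(z_{2i-1}+z_{2i})/2$. Put $H=4N^2$.

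The agent for variable $i$ has the admissible row $(\bar z_i,0)$ and the inadmissible rows $(\bar z_i,\pm1)$. Its options are exactly those with $\beta_3=0$.

The agent for clause $j\ge1$ has an admissible row $(z_k,jH)$ for each of its literals $k$. Let $\lambda_k$ be the barycentric coordinate functions of these three points $z_k$. The inadmissible rows are the four vertices of the tetrahedron
$$\{(z,w):\ w\ge jH-1,\ \ 2(w-jH)+\lambda_k(z)-1\le0\text{ for each of the three }k\}.$$
Each admissible row lies in the relative interior of a facet, and every proper mixture of them lies in the interior of the tetrahedron. Up to scaling, the agent therefore has exactly three options, one for each literal $k$, with $\beta=(\nabla\lambda_k,2)$.

The gap from this option to a point $(z,w)$ is $2(w-jH)+\lambda_k(z)-1$. On the parabola, $\lambda_k$ is a quadratic Lagrange polynomial with integer nodes. Hence $|\lambda_k|\le4N^2$ on $\operatorname{conv}\{z_1,\dots,z_{2N}\}$. So the gap is negative toward every agent of lower level and positive toward every agent of higher level.

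Suppose that a certificate exists. Each clause agent has a strict edge to each variable agent, so all gaps in the opposite direction are positive. If clause agents chose both $z_{2i-1}$ and $z_{2i}$, the two corresponding gaps from variable agent $i$ would sum to zero. Hence the chosen literals are consistent, and the formula is satisfiable.

Conversely, given a satisfying assignment, let each clause agent choose a true literal. Give variable agent $i$ the gradient of the affine function of $z$ whose value at $z_k$ is
$$\delta^2-\tfrac14\pm\delta,\qquad\text{where }\delta=k-2i+\tfrac12.$$
Choose the sign that makes it positive at the true literal of variable $i$. This function vanishes at $\bar z_i$ and is at least $\frac12$ at every literal of every other variable. Ranking the agents by level now satisfies (1).

Finally, the Lagrange polynomials have leading coefficient in $[-1,1]$ and linear coefficient at most $4N$ in absolute value. So (4) holds with $B=4N$. □

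With four features we can encode arithmetic. A *block system* has variables $u_1,\dots,u_N\in[-1,1]$, where $3$ divides $N$. Indices $j\equiv2\pmod3$ are called *middle* indices. There are two kinds of constraints.

- **Links.** Each middle index $j$ has a constant $\rho_j\in\{0,\pm\frac1{32}\}$ and two constraints
$$u_{j-1}+\frac{u_j}{1+2\rho_ju_j}>0,\qquad u_{j+1}-\frac{u_j}{1-2\rho_ju_j}>0.\tag{5}$$
Their *supports* are $\{j-1,j\}$ and $\{j,j+1\}$.

- **Packings.** These have the form $\sum_{i\in I}u_i<0$. The support $I$ contains no middle index, and is either $\{i,k\}$ with $i<k$ or $\{i,i+1,k\}$ with $i+1<k$.

No support may contain another, so we identify constraints with their supports. The next lemma is proved in Appendix B.

**Lemma 4.8.** *Deciding whether a block system has a solution is $\exists\mathbb R$-hard, even for systems that, if solvable, have solutions arbitrarily close to $0$.*

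**Theorem 4.9.** *For every $n\ge4$, deciding whether a concave mechanism incentivizes all agents is $\exists\mathbb R$-complete, even with seven actions of which two are admissible.*

*Proof.* Duplicating a feature does not change the answer, so let $n=4$. We reduce from Lemma 4.8.

**The geometry.** Let $G_i=(i,i^2,i^3)$ and $d=(0,0,1)$. Identify a polynomial $p(X)$ of degree at most three with the affine function on $\mathbb R^3$ whose value at $(X,X^2,X^3)$ is $p(X)$. Then $\nabla p\cdot d$ is the coefficient of $X^3$. For each constraint $I$, let $z_I$ be the average of $\{G_i:i\in I\}$, and let
$$p_I=\begin{cases}(X-i)^2(k-X)&\text{for a packing }\{i,k\},\\ (X-i)(X-i-1)(k-X)&\text{for a packing }\{i,i+1,k\},\\ (X-i)(X-i-1)(X+3N)&\text{for a link }\{i,i+1\}.\end{cases}$$
Each $p_I$ vanishes on $I$ and is positive at all other integers in $[1,\max I]$. Its coefficient of $X^2$ is at least $2$.

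Variable $u_i$ will be represented by the point $Y_i=G_i+u_iD_i$. If $i$ is not a middle index, let $D_i=d$. For a middle index $j$, let $D_j$ be the vector with first coordinate $\rho_j$ and
$$\nabla p_{\{j-1,j\}}\cdot D_j=1,\qquad\nabla p_{\{j,j+1\}}\cdot D_j=-1.$$
It exists and is unique because the two cubics differ by a polynomial of degree exactly two.

**Constraints as separation problems.** For a packing $I$, call an affine function $f$ *allowed* if $f(z_I)=0$ and $\nabla f\cdot d\le0$. For a link $I=\{i,i+1\}$, let $q_I=X-i-\frac12$, and call $f$ allowed if $f=ap_I+\theta q_I$ with $a\ge0$ and $\theta\in\mathbb R$.

**Claim.** *Constraint $I$ holds at $u\in[-1,1]^N$ if and only if some allowed $f_I$ is positive at $Y_i$ for all $i\in I$. Moreover, $f_I$ can be chosen so that $f_I\to p_I$ as $u\to0$.*

For a packing, let $\bar u$ be the average of $u_i$ over $I$. The average of an allowed $f$ over the points $Y_i$, $i\in I$, is $\bar u\,\nabla f\cdot d$. It can be positive only if $\bar u<0$.

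Conversely, suppose that $\bar u<0$. Let $q$ be the polynomial of degree less than $|I|$ with $q(i)=u_i-\bar u$ on $I$. Then $f_I=p_I+q$ is allowed, and equals $-\bar u>0$ at each of these points.

For a link, we have $q_I(Y_i)<0<q_I(Y_{i+1})$. Put $R_k=p_I(Y_k)/|q_I(Y_k)|$ for $k\in I$. By the choice of directions, $R_i+R_{i+1}$ is twice the left side of the corresponding inequality in (5). The function $ap_I+\theta q_I$ is positive at both points exactly when
$$-aR_{i+1}<\theta<aR_i.$$
With $a\ge0$, this requires $R_i+R_{i+1}>0$. In that case $a=1$ and $\theta=(R_i-R_{i+1})/2$ work. This proves the claim.

**The agents.** The agent for variable $i$ has the admissible rows $(G_i\pm D_i,-2i)$. Choose a tetrahedron in $\mathbb R^3$ containing $G_i\pm D_i$ in its interior. The inadmissible rows are $(V,-2i)$ for its four vertices $V$, together with $(G_i,-2i-1)$. The options of this agent are exactly the points $(Y_i,-2i)$ with $u_i\in[-1,1]$, paired with a positive multiple of $e_4$.

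The agent for constraint $I$ has level $w_I=-2\max I-1$ and the admissible row $(z_I,w_I)$. Its inadmissible rows are $(z_I,w_I\pm1)$, together with:

- $(z_I+d,w_I)$, if $I$ is a packing;
- $(z_I-d,w_I)$ and $(z_I\pm\omega,w_I)$, if $I$ is a link, where $\omega\ne0$ is a rational vector orthogonal to $\nabla p_I$ and $\nabla q_I$.

Its options are exactly those with $\beta=(\nabla f,0)$ for a nonzero allowed $f$. All rows have polynomial size.

**Correctness.** Suppose that a certificate exists, and read off $u$ from the variable agents. For $i\in I$, agent $i$ has a strict edge to agent $I$, because $I$ has a lower level. Hence $g(I,i)>0$. By the claim, $u$ satisfies every constraint.

Conversely, take a solution $u$ close to $0$. Give agent $i$ the point $(Y_i,-2i)$ and the vector $e_4$, and give agent $I$ the vector $(\nabla f_I,0)$. Rank the agents by level. Condition (1) is immediate for gaps from variable agents. The other agents ranked at least as high as a constraint agent $I$ are of three kinds.

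- For a variable $i\in I$, the gap is positive by the claim.
- For a variable $i\notin I$ with $i\le\max I$, the gap tends to $p_I(i)>0$ as $u\to0$.
- For a constraint $I'\ne I$ with $\max I'\le\max I$, the gap tends to the average of $p_I$ over $I'$. This is positive because $I'\not\subseteq I$.

So a sufficiently small solution gives a certificate, and it satisfies (4) with $B=10N^2$. □

**Corollary 4.10.** *For infinitely many $\ell$, there is an instance with four features, $\ell$ agents, and size polynomial in $\ell$ with the following property. Some worst-of mechanism with rational coefficients incentivizes all agents, but the coefficients of every such mechanism have $2^{\Omega(\ell^{1/3})}$ bits in total.*

*Proof.* Goodman, Pollack, and Sturmfels (1989) construct sets of $r$ points in general position in the plane such that every integer point set with the same triple orientations needs $2^{\Omega(r)}$ bits. Clearing denominators gives the same bound for rational point sets.

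Apply the reductions of Appendix B and Theorem 4.9 to these orientations. The result has $\Theta(r^3)$ agents. The block system is strict, so it has small rational solutions, which give a rational certificate and hence a rational mechanism.

Conversely, given a rational worst-of mechanism that incentivizes everyone, linear programming finds admissible best responses of size polynomial in $r$ and the size of the mechanism. By the proof of Theorem 4.1, these belong to a certificate. The resulting solution $u$ includes the coordinates of a point set with the prescribed orientations. □

## 5 Discussion

An evaluator who is willing to offer a menu has an easier computational task than one who insists on a single weighting. An evaluator who wants every agent to face a concave optimization problem takes on a hard problem, already with three features. Lemma 4.2 explains where the thresholds lie: it leaves $n-2$ real parameters in each position and slope, which means finitely many options for $n=2$ and two-variable constraints for $n=3$.

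Several questions remain. Theorem 3.1 may use one scheme per agent, and it would be useful to know how short a menu can be found efficiently when a linear mechanism exists. We have also not classified the problem of incentivizing a maximum number of agents within these classes, or treated nonlinear conversion of effort into features.

## A Systems with Two Variables per Constraint

*Proof of Lemma 4.4.* Include $u\ge0$ and $1-u\ge0$ among the constraints, and replace each strict constraint $f>0$ by $f-\varepsilon\ge0$. The original system is feasible exactly when the new one is feasible for all sufficiently small $\varepsilon>0$.

Assume that it is feasible. Fix a small transcendental $\varepsilon>0$, and a solution whose set of tight constraints is maximal under inclusion.

Absorb $\varepsilon$ into the coefficient $d$, and call a constraint *regular* if $ad\ne bc$. The zero set of a regular constraint is the graph of the invertible fractional-linear map $u'=-(bu+d)/(au+c)$. Every other constraint is a constant times a product of affine factors, each in one variable, whose coefficients can be taken among $a,b,c,d$.

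Form a graph on the variables whose edges are the tight regular constraints. In a connected component $C$, choose a spanning tree and a root variable $r$. The tree expresses every $u\in C$ as an invertible fractional-linear function $m_u(r)$. Substitute these functions into:

- every constraint whose variables all lie in $C$; and
- every affine factor of a nonregular constraint whose variable lies in $C$.

The numerators form a list of polynomials of degree at most two in $r$. Their coefficients lie in $\mathbb Z[\varepsilon]$ and have polynomial degree and bit length.

We claim that the current value of $r$ is a root of a nonzero polynomial in this list. Suppose not. Then every listed function that vanishes at this value vanishes identically. Increase $r$, moving the variables of $C$ along the functions $m_u$ and keeping all others fixed.

Tight constraints within $C$ stay tight. A tight constraint between $C$ and another component is nonregular, and its vanishing factor continues to vanish. No variable of $C$ starts at $0$ or $1$, since the $m_u$ are not constant. But some variable of $C$ reaches $0$ or $1$ before any $m_u$ reaches a pole, and at the latest when $r=1$. So there is a first moment at which a new constraint becomes tight. This contradicts maximality and proves the claim.

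The solution is therefore described by a rooted forest, one listed polynomial per tree, and a bit per tree selecting the smallest or largest real root. These descriptions come from a finite set that does not depend on $\varepsilon$. Hence one description gives a solution for a sequence of values $\varepsilon\to0$. The values for which it does so form a semialgebraic set, which must then contain an interval $(0,\varepsilon_0)$.

This description is the NP witness. For each constraint, the verifier checks that the described values of its variables are defined and satisfy it for all sufficiently small $\varepsilon>0$. Each check is a first-order sentence over the reals with a constant number of variables, and with polynomial degree and bit length. Such sentences are decidable in polynomial time (Renegar 1992). If all checks succeed, a single small $\varepsilon$ works for all of them, so the system is feasible. □

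## B Hardness of Block Systems

*Proof of Lemma 4.8.* We reduce from simple order type realizability. The input assigns a sign $\pm1$ to each triple $i<j<k$ in $[r]$. The question is whether there are points $z_1,\dots,z_r\in\mathbb R^2$ for which every $\det(z_j-z_i,z_k-z_i)$ has the assigned sign. This problem is $\exists\mathbb R$-complete (Mnëv 1988; Shor 1991; see Matoušek 2014). A realization can be scaled to lie arbitrarily close to $0$.

The idea of obtaining squares from inversions is due to Abrahamsen, Adamaszek, and Miltzow (2022). Systems with one convex and one concave inequality are studied by Miltzow and Schmiermann (2021). We need a version in which all inequalities are strict.

**Step 1: Constraints on literals.** Let $\kappa=\frac18$. All variables range over $[-1,1]$, and a *literal* is a variable or its negative. We rewrite the system using only the forms
$$l_1+l_2+l_3<0,\tag{6}$$
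$$l_1+l_2+\tau\kappa\,l_1l_2>0\qquad(\tau=\pm1).\tag{7}$$

By the identity $4(ab-cd)=(a+b)^2+(c-d)^2-(a-b)^2-(c+d)^2$, each sign condition has the form $E_1^2+E_2^2<E_3^2+E_4^2$, where each $E_i$ is a sum of four literals. Introduce new variables $W_i$ and replace the condition by
$$W_1>\kappa E_1^2,\quad W_2>\kappa E_2^2,\quad W_3<\kappa E_3^2,\quad W_4<\kappa E_4^2,\quad W_1+W_2<W_3+W_4.$$

The function $\varphi(u)=u/(1+\kappa u)$ is increasing on $[-4,4]$, and
$$\varphi(E)+\varphi(-E)=2\varphi(-\kappa E^2).$$
We can therefore replace $W>\kappa E^2$ by
$$V_1<E,\quad V_2<-E,\quad U_1<\varphi(V_1),\quad U_2<\varphi(V_2),\quad U_3>\varphi(-W),\quad 2U_3<U_1+U_2,$$
with new variables $U_i,V_i$. For $W<\kappa E^2$, reverse all six inequalities.

The inequality $U<\varphi(V)$ is (7) with literals $V,-U$ and $\tau=1$. The inequality $U>\varphi(V)$ is (7) with literals $U,-V$ and $\tau=-1$. Every remaining constraint says that a sum of four or five literals is negative. We shorten these to (6) by repeatedly replacing $l_1+l_2$ with a new variable $y$ and adding $l_1+l_2-y<0$.

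Each replacement implies the constraint it replaces. Conversely, a solution near $0$ extends to the new variables: choose each slightly to the required side of the quantity it bounds. The new values are also near $0$.

**Step 2: Blocks.** A *block* consists of a middle index $j$ and its two *ends* $j\pm1$. The links (5) are equivalent to
$$-\frac{u_{j-1}}{1+2\rho_ju_{j-1}}<u_j<\frac{u_{j+1}}{1+2\rho_ju_{j+1}}.$$
With $\rho_j=\tau\kappa/4$, they imply
$$u_{j-1}+u_{j+1}+\tau\kappa\,u_{j-1}u_{j+1}>0.\tag{8}$$
Conversely, if the ends are near $0$ and satisfy (8), then some $u_j$ near $0$ satisfies the links. Call this a block of *type* $\tau\in\{0,\pm1\}$. We create the following blocks.

- For each variable $y$ of Step 1, create a block of type $0$ with ends named $[y]$ and $[-y]$. We interpret $y$ as $u_{[y]}$. By (8), every literal satisfies $l\le u_{[l]}$.

- For each constraint (7), create a block of type $\tau$ with ends $o_1,o_2$, and add the packings $\{[-l_i],o_i\}$. They force $u_{o_i}<l_i$. The left side of (7) is increasing in each argument on $[-1,1]^2$, so (8) implies (7).

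- For each constraint (6), create three consecutive blocks of type $0$ with ends $o_i,o_i'$. Name the ends so that $o_1$ and $o_2$ are adjacent indices. Add the packings $\{[l_i],o_i'\}$, which force $u_{o_i}>l_i$. Then add the packing $\{o_1,o_2,o_3\}$, which implies (6).

Every packing has a permitted shape and contains an index that belongs to no other packing. Only links contain middle indices. Hence no support contains another, and we have a block system. Its size is $\Theta(r^3)$, and each of its solutions gives a realization.

Conversely, take a solution of Step 1 near $0$ and a small $\eta>0$. Set $u_{[l]}=l+\eta$ for every literal. For a constraint (7), set $u_{o_i}=l_i-2\eta$. For a constraint (6), set $u_{o_i'}=-l_i-2\eta$ and $u_{o_i}=l_i+3\eta$. Since (6) and (7) are strict, all packings and all inequalities (8) hold for sufficiently small $\eta$. Filling in the middle variables gives a solution near $0$. □
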